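\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{d_{\mathcal H}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sol}{Sol}

\title[Mean field solutions as limits of Nash equilibria]{Ergodic $N$-player games with smoothing coupling: for almost every potential, every mean field solution is a limit of mixed Nash equilibria}
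\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the deterministic ergodic $N$-player game in mixed strategies, with a Tonelli Lagrangian on the torus and a sufficiently smoothing Lipschitz coupling, not necessarily monotone. For almost every potential, we prove that the set of symmetric Nash equilibria, together with their value functions, converges at an algebraic rate to the whole set of solutions of the ergodic mean field game system. For twice differentiable couplings, costs and distributions converge at the optimal rate $1/N$. We also show that, for an exceptional potential, it may happen that no sequence of symmetric equilibria converges.
\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFG) were proposed in \cite{LL} and \cite{HMC} as a model for differential games among many small agents. When the agents move deterministically on the torus $\T^d$ and pay a long-time average cost, the model is the ergodic system
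\begin{equation}\label{eq:MFG}
\begin{cases}
\lambda+H(x,Du)=W(x)+F(x,m), & x\in\T^d,\\
\ddiv\big(m\,D_pH(x,Du)\big)=0, & x\in\T^d,
\end{cases}
\end{equation}
which was studied through weak KAM theory in \cite{Car}. Here $H$ is a Tonelli Hamiltonian, $W$ is a potential and $F$ is the coupling. In general none of the three unknowns is unique.

For ergodic games with noise, the MFG system is derived from $N$-player games in \cite{LL,Fel}. The class of strategies matters, as \cite{CR} shows. Rates of convergence for open-loop equilibria, with possibly degenerate noise, were recently obtained in \cite{TZ} under displacement monotonicity and dissipativity. For first-order games with finite horizon we refer to \cite{FiS}. The work closest to ours is that of Mendico \cite{Men}. He introduced mixed strategies for the deterministic ergodic game, showed that the corresponding Nash equilibria are Mather measures, and proved that symmetric equilibria approach solutions of \eqref{eq:MFG}. The proof is by compactness, so it gives convergence along subsequences and no rate. Which solutions of \eqref{eq:MFG} are selected by the limit is left open in \cite[Section 7]{Men}. In other models, some mean field equilibria are known not to be limits of Nash equilibria \cite{NST}.

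Here we solve this selection problem for almost every potential $W\in C^r(\T^d)$, $r\ge2$, in the sense of Definition \ref{def:ae}. We assume that $m\mapsto F(\cdot,m)$ is Lipschitz from $H^{-k}$ to $H^{2k}$ for some integer $k\ge r+3d$. This is more regularity than is asked in \cite{Men}, but we need no monotonicity, smallness or variational structure, and no hypothesis on the dynamics in the Mather set. The answer, given in Theorem \ref{thm:main}, is that \emph{all} solutions are selected. The set $\cS_N$ of exact symmetric Nash equilibria, with their costs and value functions, and the set $\cS$ of solutions of \eqref{eq:MFG} satisfy
\[
\dH(\cS_N,\cS)\le CN^{-1/(38k)}
\]
in the Hausdorff distance. Moreover, the number of measures $m$ which solve \eqref{eq:MFG} is finite and odd. The average distribution of any Nash equilibrium in mixed strategies, symmetric or not, lies within $CN^{-1/2}$ of one of them in $H^{-k}$. If $F$ is also $C^2$, the costs and distributions of convergent symmetric equilibria have a first-order expansion in $1/N$. Two examples show that the order $1/N$ cannot be improved and that exceptional potentials must be excluded. We do not claim that the other two exponents are optimal.

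Generic oddness for finite games is classical \cite{Har}. Stable and generic solutions of other MFG models are studied in \cite{BC,BLS,BN,Neu}. Perturbation of a Lagrangian by a generic potential goes back to Ma\~n\'e \cite{Man}, and it was combined with convex analysis in \cite{BeCo,Ber3}. The difficulty here is that the players face the potential $W+F(\cdot,m)$, which depends on the solution and need not be generic when $W$ is. It can have several Mather measures for an open set of $W$, as in Section \ref{ex:rate}. The best reply is then multivalued, and linear response results such as those of \cite{SZZ} for quasi-periodic measures do not apply.

We therefore parametrize the best reply as in Minty \cite{Min}, and prove a Sard theorem for the resulting nonsmooth map in infinite dimension. The scheme of combining almost everywhere differentiability with preservation of null sets comes from general equilibrium theory \cite{Rad,Sha}. Related results are the Sard theorems on Wiener space \cite{UZ}, the Alexandrov theorem of \cite{BG}, and generic strict complementarity \cite{DL}. The value functions need a separate argument, because they are not determined by the measure. We prove a H\"older stability estimate for the whole set of weak KAM solutions. Finiteness of the number of static classes plays a role there, as it does in the qualitative results of \cite{Ber2,CM}.

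Section \ref{sec:KAM} collects the facts from weak KAM theory that we use, and Section \ref{sec:game} describes the game. In Section \ref{sec:regular} we define regular potentials and show that almost every potential is regular. Section \ref{sec:stab} deals with the value functions. The main theorem is stated and proved in Section \ref{sec:limit}, and Section \ref{sec:future} lists some open questions. The examples are in the Appendix.

\section{Facts from weak KAM theory}\label{sec:KAM}

Throughout the paper, $L\in C^2(\T^d\times\R^d)$ is a Tonelli Lagrangian: $D^2_{vv}L>0$ and $L$ is superlinear in $v$. Its Hamiltonian is $H(x,p)=\sup_v\{p\cdot v-L(x,v)\}$. We write $\PP$ for the set of probability measures on $\T^d$ and $\langle f,m\rangle=\int f\,dm$. We denote by $d_1$ the $1$-Wasserstein distance, by $\dH$ the Hausdorff distance, and by $\pi$ the projection $(x,v)\mapsto x$.

\begin{definition}[Closed measures]
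A probability measure $\mu$ on $\T^d\times\R^d$ with finite first moment is closed if $\int Df(x)\cdot v\,d\mu=0$ for all $f\in C^1(\T^d)$.
\end{definition}

For $m\in\PP$ and $U\in C(\T^d)$ set
\begin{gather*}
A(m)=\min\Big\{\int L\,d\mu:\ \mu\text{ closed},\ \pi\sharp\mu=m\Big\},\\
\Lambda(U)=\min_{m\in\PP}\big\{A(m)+\langle U,m\rangle\big\}.
\end{gather*}
The function $A$ is bounded, convex and lower semicontinuous. Let $M(U)$ be the convex set of minimizers in the definition of $\Lambda(U)$. If $m\in M(U)$ and $m'\in M(U')$, then
\begin{equation}\label{eq:mono}
\langle U-U',m\rangle\le\Lambda(U)-\Lambda(U')\le\langle U-U',m'\rangle .
\end{equation}

Now let $U\in C^2(\T^d)$ and put $H_U=H-U+\Lambda(U)$.

\begin{definition}[Subsolutions]
An $\eps$-subsolution for $U$ is a Lipschitz function $w$ with $H_U(x,Dw)\le\eps$ a.e. It is called critical if $\eps=0$. We denote by $\Sol(U)$ the set of viscosity solutions of $H_U(x,Du)=0$ with $u(0)=0$.
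\end{definition}

For $\eps\le1$, the Lipschitz constant of an $\eps$-subsolution is bounded in terms of $L$ and $\|U\|_\infty$. The $\eps$-subsolutions form a convex set, closed under uniform limits. By mollification, each of them is a uniform limit of smooth $\eps'$-subsolutions, for any $\eps'>\eps$.

\begin{definition}[Aubry set and static classes]
The Ma\~n\'e potential $S_U(a,x)$ is the supremum of $w(x)-w(a)$ over all critical subsolutions $w$. The Aubry set $\cA_U$ consists of the points $a$ such that $S_U(a,\cdot)$ is a viscosity solution of $H_U=0$ on $\T^d$. The static classes are the equivalence classes in $\cA_U$ of the relation $S_U(a,b)+S_U(b,a)=0$.
\end{definition}

Thus the difference of two critical subsolutions is constant on each static class. The following results can be found in \cite{Man,CI,Fat,FaS}, and in \cite{Ber1} for the $C^{1,1}$ regularity.

\begin{theorem}\label{thm:KAM}
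Let $U\in C^2(\T^d)$.
\begin{itemize}
\item[($i$)] The closed measures minimizing $\int(L+U)\,d\mu$ are the Mather measures of $L+U$, that is, the minimizers among the probability measures invariant under its Euler flow. The equation $\lambda+H(x,Du)=U$ has a viscosity solution if and only if $\lambda=\Lambda(U)$.
\item[($ii$)] There is a critical subsolution $w\in C^{1,1}(\T^d)$. On the support of every Mather measure,
\[
v=D_pH(x,Dw(x)),\qquad L(x,v)+U(x)-\Lambda(U)=Dw(x)\cdot v .
\]
In particular, each $m\in M(U)$ is the projection of exactly one Mather measure.
\item[($iii$)] The set $\cA_U$ contains the support of every $m\in M(U)$. Each static class is compact and contains the support of some $m\in M(U)$.
\item[($iv$)] If $Z\subset\cA_U$ meets every static class, then every $u\in\Sol(U)$ satisfies $u=\inf_{a\in Z}\{u(a)+S_U(a,\cdot)\}$. The infimum of a uniformly bounded family of viscosity solutions of $H_U=0$ is a viscosity solution.
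\end{itemize}
\end{theorem}

\section{The $N$-player game in mixed strategies}\label{sec:game}

\subsection{Assumptions}

Fix integers $r\ge2$ and $k\ge r+3d$, and set
\[
s=\frac kd,\qquad \beta=2+\frac rd,\qquad \sigma=2+\frac\beta2,\qquad\text{so that}\quad 3<\sigma<\beta+1\le s .
\]
Let $(e_j)_{j\ge1}$ be the real trigonometric orthonormal basis of $L^2(\T^d)$, ordered by increasing frequency, with $e_1=1$. We write $f_j$ for the coefficients of a distribution $f$. For $a\in\R$, let $X_a$ be the Hilbert space with norm
\[
\|f\|_a^2=\sum_j j^{2a}f_j^2 .
\]
This is the Sobolev space $H^{ad}(\T^d)$ with an equivalent norm; in particular $X_{\pm s}=H^{\pm k}$. Let $P_n$ be the projection on $E_n=\operatorname{span}(e_1,\dots,e_n)$, and let $Q_n=I-P_n$. Since $|m_j|\le\sqrt2$ for $m\in\PP$, the set $\PP$ is compact in $X_{-s}$, whose norm induces on it the weak convergence of measures.

We write $F(m)=F(\cdot,m)$. The first of the following assumptions is always in force. The second is used only where indicated.
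\begin{itemize}
\item[{\bf (F1)}] $F$ maps $\PP$ into $X_{2s}$, and for some $\ell>0$
\[
\|F(m)-F(m')\|_{2s}\le\ell\,\|m-m'\|_{-s}\qquad(m,m'\in\PP).
\]
\item[{\bf (F2)}] $F$ is the restriction to $\PP$ of a $C^2$ map from $X_{-s}$ to $X_s$.
\end{itemize}
Both hold for every $k$ if $F(x,m)=f\big(x,\int K(x,z)\,m(dz)\big)$ with $f$ and $K$ smooth, where $K$ may be vector valued. The same is true for $F(m)=\xi*f(\cdot,\xi*m)$ with $f$ and $\xi$ smooth.

Let $\Prob$ be the law of $\sum_j j^{-\beta}\xi_je_j$, where the $\xi_j$ are independent with density $\frac12e^{-|t|}$. This is a Borel probability measure on the separable Banach space $B$ with norm $\sum_j j^{r/d}|f_j|$, and it charges every ball of $B$ centered at $0$. The inclusions $X_s\subset B\subset C^r(\T^d)$ are continuous.

\begin{definition}[Almost every potential]\label{def:ae}
A property holds for almost every $W\in C^r(\T^d)$ if, for each $W_0\in C^r(\T^d)$, it holds at $W_0+W$ for $\Prob$-a.e. $W$.
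\end{definition}

Such a property holds on a dense subset of $C^r(\T^d)$. Since $\sum_j j^\beta|h_j|\le2\|h\|_s$, the density $p_n$ of $P_n\sharp\Prob$ satisfies
\begin{equation}\label{eq:density}
p_n(z)\le e^{2\|z-z'\|_s}p_n(z')\qquad(z,z'\in E_n).
\end{equation}
Hence, first for cylinder sets and then for all Borel sets $Z\subset B$,
\begin{equation}\label{eq:shift}
\Prob(Z+h)\ge e^{-2\|h\|_s}\,\Prob(Z)\qquad(h\in X_s).
\end{equation}

\subsection{Nash equilibria}

Let $N\ge2$ and $W\in C^r(\T^d)$. Player $i$ chooses a closed measure $\mu^i$, with projection $m^i$. Let $Y_1,\dots,Y_N$ be independent with laws $m^1,\dots,m^N$. The cost of player $i$ is
\[
\mathcal J^i=\int\big(L+W+V^i\big)\,d\mu^i,\qquad V^i=\mathbb E\,F\Big(\frac1{N-1}\sum_{j\ne i}\delta_{Y_j}\Big).
\]

\begin{definition}[Nash equilibria in mixed strategies]
The profile $(\mu^i)_{i=1}^N$ is an $\eps$-Nash equilibrium if $\mathcal J^i\le\Lambda(W+V^i)+\eps$ for all $i$. It is a Nash equilibrium if this holds with $\eps=0$, and it is symmetric if all the $\mu^i$ coincide.
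\end{definition}

By Theorem \ref{thm:KAM}($i$), the Nash equilibria are those of \cite{Men}: each $\mu^i$ is a Mather measure of $L+W+V^i$. When all the $m^j$ equal $m$, we write $F_N(m)$ for $V^i$. The map $F_N:\PP\to X_s$ is continuous.

\begin{definition}[Sets of solutions]
Let $\widetilde F:\PP\to X_s$ be continuous. We call $m$ an equilibrium measure for $(W,\widetilde F)$ if $m\in M(U)$, where $U=W+\widetilde F(m)$. The set $\cS(W,\widetilde F)$ consists of the triples $(\lambda,u,\mu)$ such that, for some equilibrium measure $m$, we have $\lambda=\Lambda(U)$, $u\in\Sol(U)$, and $\mu$ is the Mather measure of $L+U$ with projection $m$. The distance between two triples is $|\lambda-\lambda'|+\|u-u'\|_\infty+d_1(\mu,\mu')$.
\end{definition}

Thus $\cS=\cS(W,F)$ is the set of solutions of \eqref{eq:MFG}, understood as in \cite{Men}. Likewise $\cS_N=\cS(W,F_N)$ is the set of symmetric Nash equilibria, with their costs and value functions.

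\begin{lemma}\label{lem:LLN}
There is $C$ such that, for every $N$, every profile and every $i$,
\[
\|V^i-V^1\|_s\le\frac CN,\qquad \Big\|V^i-F\Big(\frac1N\sum_jm^j\Big)\Big\|_s\le\frac C{\sqrt N}.
\]
Under {\bf (F2)}, $N(F_N-F)$ converges in $X_s$, uniformly on $\PP$, to the continuous map
\[
\Gamma(m)=\frac12\int F''(m)[\delta_x-m,\delta_x-m]\,m(dx).
\]
\end{lemma}

\begin{proof}
The Dirac masses are bounded in $X_{-s}$. So the empirical measures seen by two players differ by $O(1/N)$, and their means differ from $\frac1N\sum_jm^j$ by $O(1/N)$. The fluctuation $\nu=\frac1{N-1}\sum_{j\ne i}(\delta_{Y_j}-m^j)$ is an average of independent, bounded, centered vectors in a Hilbert space. Therefore $\mathbb E\|\nu\|_{-s}^2\le C/N$ and $\mathbb E\|\nu\|_{-s}^4\le C/N^2$. The two estimates follow from {\bf (F1)}.

Under {\bf (F2)}, with all $m^j=m$, expand $F(m+\nu)$ to second order. The linear term has mean zero and the quadratic term has mean $\Gamma(m)/(N-1)$. The remainder is at most $\omega(\|\nu\|_{-s})\|\nu\|_{-s}^2$, where $\omega$ is a bounded modulus of continuity of $F''$ on $\PP$. Its mean is $o(1/N)$, uniformly in $m$, by the Cauchy--Schwarz inequality.
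\end{proof}

\section{From Mather measures to regular potentials}\label{sec:regular}

\subsection{A parametrization of the best reply}

Let $J:X_{-s}\to X_s$ be the isometry given by $(Jm)_j=j^{-2s}m_j$. For $y\in C(\T^d)$ set
\[
\psi(y)=\min_{m\in\PP}\Big\{A(m)+\langle y,m\rangle+\frac12\|m\|_{-s}^2\Big\},
\]
and let $R(y)$ be the unique minimizer. The function $\psi$ is concave and continuous, and $\psi(y+h)\le\psi(y)+\langle h,R(y)\rangle$. The optimality condition for this convex problem is
\begin{equation}\label{eq:opt}
m=R(y)\iff m\in M(y+Jm).
\end{equation}
Together with \eqref{eq:mono}, it gives
\begin{equation}\label{eq:firm}
\|R(y)-R(y')\|_{-s}^2\le-\langle y-y',R(y)-R(y')\rangle,
\end{equation}
and consequently
\begin{equation}\label{eq:Rlip}
\|R(y)-R(y')\|_{-s}\le\min\Big\{\|y-y'\|_s,\ \sqrt{2\|y-y'\|_\infty}\Big\}.
\end{equation}
Define
\[
G(y)=JR(y)-F(R(y)),\qquad \Phi(y)=y+G(y).
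\]
By \eqref{eq:opt}, $R$ is a bijection from $\Phi^{-1}(W)$ onto the set of equilibrium measures for $(W,F)$, with inverse $m\mapsto W+F(m)-Jm$. The map $G$ is continuous, with values in the compact subset $(J-F)(\PP)$ of $X_s$. Since $|G(y)_j|\le Cj^{-2s}$ and $s>3$, there is $c_0>0$ such that
\begin{equation}\label{eq:tail}
\|G(y)\|_s\le c_0,\qquad \|Q_nG(y)\|_s\le c_0n^{-2}\qquad\text{for all }y\text{ and }n .
\end{equation}

\begin{lemma}\label{lem:contr}
Let $T$ be the diagonal operator with entries $(1+\ell^2j^{-2s})^{-1/2}$. If $y-y'\in X_s$, then $\|T(\Phi(y)-\Phi(y'))\|_s\le\|y-y'\|_s$.
\end{lemma}

\begin{proof}
Put $m=R(y)$ and $U=y+Jm$, so that $\Phi(y)=U-F(m)$. Let $\Delta$ denote increments between $y'$ and $y$. We apply $(a-b)^2\le(1+c)(a^2+b^2/c)$ to the $j$-th coefficient, with $c=\ell^2j^{-2s}$, and get
\[
\|T\Delta\Phi\|_s^2\le\|\Delta U\|_s^2+\ell^{-2}\|\Delta F\|_{2s}^2\le\|\Delta U\|_s^2+\|\Delta m\|_{-s}^2 .
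\]
The right-hand side equals $\|\Delta y\|_s^2+2\langle\Delta U,\Delta m\rangle$, and $\langle\Delta U,\Delta m\rangle\le0$ by \eqref{eq:mono}.
\end{proof}

\subsection{Good points}

For each dyadic scale $\rho=2^{-n}$, fix a smooth partition of unity $\mathcal B_\rho$ on $\T^d$, made of $\rho^{-d}$ nonnegative functions $\varphi$ with
\[
\operatorname{diam}\spt\varphi\le C\rho,\qquad \|\varphi\|_s\le C\rho^{-k}.
\]

\begin{definition}[Good points and regular potentials]
A function $y\in C^r(\T^d)$ is good if the following hold.
\begin{itemize}
\item[{\bf (G1)}] There is $C_y>0$ with $\|R(y+h)-R(y)\|_{-\sigma}\le C_y\|h\|_\sigma$ for all $h\in X_\sigma$.
\item[{\bf (G2)}] The maps $h\mapsto JR(y+h)$ and $h\mapsto G(y+h)$, from $X_s$ to $X_s$, are Fr\'echet differentiable at $0$, with compact derivatives $JR'(y)$ and $G'(y)$.
\item[{\bf (G3)}] For all small dyadic $\rho$, all $\varphi\in\mathcal B_\rho$ and $\kappa\in\{0,\rho^{8k}\}$,
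\[
\langle\varphi,R(y)\rangle\le\kappa\quad\Longrightarrow\quad\langle\varphi,R(y-\rho^{2k}\varphi)\rangle\le\kappa .
\]
\end{itemize}
A potential $W\in C^r(\T^d)$ is regular if every $y\in\Phi^{-1}(W)$ is good and $I+G'(y)$ is invertible on $X_s$.
\end{definition}

\begin{lemma}\label{lem:good}
$\Prob$-almost every $y\in B$ is good.
\end{lemma}

\begin{proof}
\emph{Proof of} {\bf (G1)}. By \eqref{eq:firm}, the function $t\mapsto R(y+te_j)_j$ is nonincreasing and Lipschitz. Its total variation is at most $2\sqrt2$. Set
\[
a_j(y)=\sup_{t\ne0}\frac{|R(y+te_j)_j-R(y)_j|}{|t|}<\infty .
\]
The coordinate $y_j$ is independent of the others and has density at most $j^\beta$. So the one-dimensional Hardy--Littlewood maximal inequality gives $\Prob(a_j>t)\le Cj^\beta/t$. By the Borel--Cantelli lemma, for a.e. $y$ there is $C$ such that $a_j(y)\le Cj^{\beta+2}$ for all $j$.

Fix such a $y$ and consider the nonnegative convex function
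\[
q(h)=\psi(y)+\langle h,R(y)\rangle-\psi(y+h).
\]
It vanishes at $0$, and $R(y)-R(y+h)$ is a subgradient of $q$ at $h$. In particular $q(te_j)\le a_j(y)t^2$. The weights $\theta_j=1/(2j^2)$ have sum less than $1$, so convexity gives
\[
q(h)\le\sum_j\theta_j\,q(h_je_j/\theta_j)\le C\sum_jj^{\beta+4}h_j^2=C\|h\|_\sigma^2 .
\]
This holds for trigonometric polynomials, and by continuity on $X_\sigma$. If $\|g\|_\sigma=\|h\|_\sigma$, then
\[
\langle g,R(y)-R(y+h)\rangle\le q(h+g)-q(h)\le4C\|h\|_\sigma^2 ,
\]
which proves {\bf (G1)}.

\emph{Proof of} {\bf (G2)}. Let $\Xi=(JR,G)$. Its increments in $X_s\times X_s$ are bounded by a constant times those of $R$ in $X_{-s}$. We use \eqref{eq:Rlip}, Rademacher's theorem for Hilbert-valued maps and Fubini's theorem. For a.e. $y$, they show that the restriction of $\Xi(y+\cdot)$ to every $E_n$ is differentiable at $0$. These derivatives extend to a bounded operator $\Xi'$ on $X_s$. By \eqref{eq:firm} and {\bf (G1)},
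\[
\|R(y+h)-R(y+P_nh)\|_{-s}^2\le2C_y\|Q_nh\|_\sigma\|h\|_\sigma\le2C_y\,n^{\sigma-s}\|h\|_s^2 .
\]
Thus $\|\Xi(y+h)-\Xi(y+P_nh)\|\le\eps_n\|h\|_s$ for all $h\in X_s$, with $\eps_n\to0$. Differentiating along trigonometric polynomials gives $\|\Xi'Q_n\|\le\eps_n$, so $\Xi'$ is compact. Finally, for each $n$,
\[
\|\Xi(y+h)-\Xi(y)-\Xi'h\|\le2\eps_n\|h\|_s+o(\|P_nh\|_s)\quad\text{as }h\to0 .
\]
This proves {\bf (G2)}.

\emph{Proof of} {\bf (G3)}. Given $\rho$, $\varphi$ and $\kappa$, let $Z=\{y\in B:\langle\varphi,R(y)\rangle\le\kappa\}$. By \eqref{eq:firm}, $Z+\rho^{2k}\varphi\subset Z$. The implication fails exactly on $Z\setminus(Z+\rho^{2k}\varphi)$. By \eqref{eq:shift}, this set has measure at most $2\rho^{2k}\|\varphi\|_s\le C\rho^k$. Since $\sum_\rho\rho^{k-d}<\infty$, the Borel--Cantelli lemma concludes the proof.
\end{proof}

\subsection{Almost every potential is regular}

\begin{lemma}\label{lem:null}
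The map $\Phi:B\to B$ sends $\Prob$-null sets to $\Prob$-null sets.
\end{lemma}

\begin{proof}
Let $c_1=\prod_j(1+\ell^2j^{-2s})^{1/2}$, which is finite. We first show that
\begin{equation}\label{eq:image}
\Prob(\Phi(K))\le c_1e^{4c_0+1}\,\Prob(K)\qquad\text{for all compact }K\subset B .
\end{equation}
Equip $E_n$ with the norm $\|\cdot\|_s$, and let $\omega_n$ be the volume of its unit ball. Put $t_n=c_0/n$ and $t_n'=t_n(1+1/n)$. Let $K_n$ be the closure in $B$ of $K+\{h:\|h\|_s\le t_n'\}$. Fix $\tau\in Q_nB$ and define
\begin{gather*}
Z=\{w\in E_n:w+\tau\in\Phi(K)\},\qquad Y=\{z\in E_n:z+\tau\in K_n\},\\
\Omega=\big\{(w,z)\in E_n^2:\ \exists\,y\in K,\ \Phi(y)=w+\tau,\ \|z-P_ny\|_s\le t_n\big\}.
\end{gather*}
The set $\Omega$ is compact, and its section at each $w\in Z$ contains a ball of radius $t_n$.

Let $(w,z)\in\Omega$, with $y$ as in the definition. Since $Q_ny-\tau=-Q_nG(y)$, \eqref{eq:tail} gives $\|y-(z+\tau)\|_s\le t_n'$. Hence $z\in Y$ and, by Lemma \ref{lem:contr},
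\[
\|T(w-P_n\Phi(z+\tau))\|_s\le t_n' .
\]
So the section of $\Omega$ at $z$ lies in an ellipsoid of volume at most $c_1\omega_n(t_n')^n$. We also have $\|w-z\|_s\le c_0+t_n\le2c_0$. Using \eqref{eq:density}, we obtain
\[
\omega_nt_n^n\int_Zp_n\le\iint_\Omega p_n(w)\,dw\,dz\le e^{4c_0}\iint_\Omega p_n(z)\,dw\,dz\le e^{4c_0}c_1\omega_n(t_n')^n\int_Yp_n .
\]
Now $(t_n'/t_n)^n\le e$ and $\Prob$ is a product measure on $E_n\times Q_nB$. Integrating in $\tau$ gives $\Prob(\Phi(K))\le c_1e^{4c_0+1}\Prob(K_n)$. The sets $K_n$ decrease to $K$, and \eqref{eq:image} follows.

Let $\Sigma\subset B$ be a countable union of compact sets with $\Prob(\Sigma)=1$. The map $\Phi$ is proper, because $G$ has relatively compact range. So, if $O\subset B$ is open, $O\cap\Phi^{-1}(\Sigma)$ is an increasing union of compact sets. By \eqref{eq:image}, $\Prob(\Phi(O)\cap\Sigma)\le C\Prob(O)$. The lemma follows from the outer regularity of $\Prob$.
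\end{proof}

\begin{theorem}\label{thm:sard}
Almost every $W\in C^r(\T^d)$ is regular.
\end{theorem}

\begin{proof}
Replacing $L$ by $L+W_0$ replaces $R$ by $R(W_0+\cdot)$. So it suffices to show that $\Prob$-a.e. $W$ is regular. Let $\mathcal G\subset B$ be a Borel set of good points with full measure. By Lemma \ref{lem:null}, $\Phi(B\setminus\mathcal G)$ is null. For $y\in\mathcal G$, compactness gives $\|Q_nG'(y)\|\to0$. It remains to prove that, for each $n$, the image under $\Phi$ of
\[
\mathcal C_n=\big\{y\in\mathcal G:\ \|Q_nG'(y)\|<\tfrac12,\ I+G'(y)\text{ is not invertible}\big\}
\]
is null. The matrix entries of $G'(y)$ are Borel functions of $y$, and the space of compact operators is separable. Hence $\mathcal C_n$ is Borel, and $\Phi(\mathcal C_n)$ is analytic, therefore measurable. By Fubini's theorem, it is enough to fix $\tau\in Q_nB$ and show that $P_n\Phi(Y)$ is Lebesgue null in $E_n$, where
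\[
Y=\{y\in\mathcal C_n:Q_n\Phi(y)=\tau\}\subset\tau+X_s .
\]

For each $y\in Y$ there is an integer $i$ such that $\|Q_n(G(y+h)-G(y))\|_s\le\frac12\|h\|_s$ whenever $\|h\|_s\le1/i$. Since $X_s$ is separable, $Y$ is a countable union of sets $Y'$ on which $i$ can be taken constant and whose $X_s$-diameter is at most $1/i$. For $y,y'\in Y'$ we have $Q_n(y-y')=-Q_n(G(y)-G(y'))$, and so
\[
\|y-y'\|_s\le2\|P_n(y-y')\|_s .
\]
Thus $f(P_ny)=P_n\Phi(y)$ defines a Lipschitz map on $P_nY'$. We extend it to a Lipschitz map $f:E_n\to E_n$.

Let $y\in Y'$ and $z=P_ny$. By the Fredholm alternative, there is $\xi\ne0$ orthogonal in $X_s$ to the range of $I+G'(y)$. We have $P_n\xi\ne0$, since otherwise
\[
0=\|\xi\|_s^2+(\xi,Q_nG'(y)\xi)_s\ge\tfrac12\|\xi\|_s^2 .
\]
For $z'=P_ny'$ with $y'\in Y'$,
\[
(P_n\xi,f(z')-f(z))_s=(\xi,\Phi(y')-\Phi(y))_s=o(\|z'-z\|_s).
\]
Therefore $\det Df(z)=0$ whenever $f$ is differentiable at $z$ and $P_nY'$ has outer density one at $z$. This covers all of $P_nY'$ except a null set. By the area formula, $f(P_nY')$ is null.
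\end{proof}

\section{Stability of weak KAM solutions}\label{sec:stab}

In this section we fix a good point $\bar y$, on which the constants may depend. Set
\begin{gather*}
\bar m=R(\bar y),\qquad \bar U=\bar y+J\bar m,\qquad \bar\lambda=\Lambda(\bar U),\\
\cE(m)=A(m)+\langle\bar U,m\rangle-\bar\lambda .
\end{gather*}
By \eqref{eq:opt}, $\bar m\in M(\bar U)$. Let $\bar\mu$ be the corresponding Mather measure, and let $\bar w$ be a $C^{1,1}$ critical subsolution for $\bar U$. Given a dyadic $\rho$, we denote by $\varphi_\kappa$ the sum of all $\varphi\in\mathcal B_\rho$ with $\langle\varphi,\bar m\rangle\le\kappa$. Then
\begin{equation}\label{eq:near}
\varphi_0(x)<1\quad\Longrightarrow\quad\dist(x,\spt\bar m)\le C\rho .
\end{equation}

\begin{lemma}\label{lem:strict}
For all small dyadic $\rho$ and $\kappa\in\{0,\rho^{8k}\}$,
\begin{equation}\label{eq:strict}
\rho^{3k}\langle\varphi_\kappa,m\rangle\le\cE(m)+C\sqrt\kappa\qquad(m\in\PP),
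\end{equation}
and there is a Lipschitz function $z_\kappa$ with $H_{\bar U}(x,Dz_\kappa)\le C\sqrt\kappa-\rho^{3k}\varphi_\kappa$ a.e. Moreover, $\bar U$ has finitely many static classes, and $\bar m$ charges each of them.
\end{lemma}

\begin{proof}
Let $\varphi\in\mathcal B_\rho$ satisfy $\langle\varphi,\bar m\rangle\le\kappa$. We bound $\psi(\bar y-\rho^{2k}\varphi)$ from below by {\bf (G3)}, and from above by testing with $\bar m+t(m-\bar m)$, $0<t\le1$. This gives
\[
-\rho^{2k}\kappa\le\psi(\bar y-\rho^{2k}\varphi)-\psi(\bar y)\le t\,\cE(m)+Ct^2-t\rho^{2k}\langle\varphi,m\rangle .
\]
Take $t=\sqrt\kappa$, or let $t\to0$ if $\kappa=0$. We get $\rho^{2k}\langle\varphi,m\rangle\le\cE(m)+C\sqrt\kappa$. Summing over at most $\rho^{-d}\le\rho^{-k}$ functions gives \eqref{eq:strict}. Equivalently, $\Lambda(\bar U-\rho^{3k}\varphi_\kappa)\ge\bar\lambda-C\sqrt\kappa$. So we can take for $z_\kappa$ any critical subsolution for $\bar U-\rho^{3k}\varphi_\kappa$.

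Let $m\in M(\bar U)$ and $\nu=m-\bar m$. By \eqref{eq:opt}, $R(\bar y-tJ\nu)=\bar m+t\nu$ for $t\in[0,1]$. Hence $J\nu$ lies in the kernel of $I+JR'(\bar y)$, which has finite dimension by {\bf (G2)}. Probability measures with disjoint supports are linearly independent, so Theorem \ref{thm:KAM}($iii$) shows that there are finitely many static classes. By \eqref{eq:near} and \eqref{eq:strict} with $\kappa=0$, every $m\in M(\bar U)$ is supported in $\spt\bar m$. Thus each static class meets $\spt\bar m$. Since it is relatively open in $\cA_{\bar U}\supset\spt\bar m$, it has positive measure.
\end{proof}

We shall use the following \emph{truncation} twice. Let $w_0,w_1$ be Lipschitz, let $f=w_1-w_0$, and let $E\subset\R$ be a finite union of compact intervals. The function
\begin{equation}\label{eq:trunc}
\widetilde w(x)=w_0(x)+\int_0^{f(x)}\mathbf 1_{\R\setminus E}(t)\,dt
\end{equation}
satisfies $\|\widetilde w-w_1\|_\infty\le|E|$. Moreover, $D\widetilde w=Dw_0$ a.e. on $\{f\in E\}$ and $D\widetilde w=Dw_1$ a.e. on $\{f\notin E\}$.

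\begin{lemma}\label{lem:sub}
For small $\eps>0$, every $\eps$-subsolution for $\bar U$ is within uniform distance $C\eps^{1/(19k)}$ of a critical subsolution for $\bar U$.
\end{lemma}

\begin{proof}
It suffices to show that every smooth $\eps$-subsolution $w$ is within $C\eps^{1/(19k)}$ of an $\eps/2$-subsolution. Indeed, the latter can be mollified into a smooth $3\eps/4$-subsolution. Iterating, we obtain a sequence which converges geometrically to a critical subsolution.

Let $\rho$ be the smallest dyadic scale with $\rho^{19k}\ge\eps$. Put $\kappa=\rho^{8k}$ and $f=w-\bar w$. On $\spt\bar\mu$ we have $Df\cdot v\le\eps$, by Fenchel's inequality and Theorem \ref{thm:KAM}($ii$). Since $Df\cdot v$ has zero mean under $\bar\mu$,
\begin{equation}\label{eq:inv}
\int|Df\cdot v|\,d\bar\mu\le2\eps .
\end{equation}
Call $\varphi\in\mathcal B_\rho$ \emph{heavy} if $\langle\varphi,\bar m\rangle>\kappa$. Let $I_\varphi$ be the convex hull of $f(\spt\varphi)$, an interval of length at most $C\rho$. Fix $n$, independently of $\eps$, so that $n^{2(\sigma-s)}\le1/(2C_{\bar y})$.

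\emph{Step 1: for small $\eps$, there are no $n+1$ heavy functions whose intervals are at mutual distance at least $\rho$.} Suppose that there are, with intervals $I_0,\dots,I_n$. Choose smooth functions $\chi_i:\R\to[0,1]$ with disjoint supports, such that $\chi_i=1$ on $I_i$ and $|\chi_i'|\le C/\rho$. There is a combination $\chi=\sum_ib_i\chi_i$, with $\max_i|b_i|=1$, for which the signed measure $\nu=\chi(f)\bar m$ satisfies the $n$ linear conditions $P_n\nu=0$. In particular $(1+\chi(f))\bar\mu$ is a probability measure. Testing $\nu$ with a heavy function for which $|b_i|=1$ gives
\begin{equation}\label{eq:lower}
\|\nu\|_{-\sigma}\ge C^{-1}\rho^{9k}.
\end{equation}

Let $g$ be a trigonometric polynomial with $\|g\|_\sigma=\|\nu\|_{-\sigma}/(2C_{\bar y})$. Put $m=R(\bar y+g)$ and $h=g+J(m-\bar m)$. Then $\|h\|_\infty\le C$, and $m\in M(\bar U+h)$ by \eqref{eq:opt}. Let $w_h$ be a $C^1$ critical subsolution for $\bar U+h$ with $w_h(0)=\bar w(0)$, so that $\|\bar w-w_h\|_\infty\le C$. By Fenchel's inequality and Theorem \ref{thm:KAM}($ii$),
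\[
\Lambda(\bar U+h)-\bar\lambda\le h+D(\bar w-w_h)\cdot v\qquad\text{on }\spt\bar\mu .
\]
We integrate against $(1+\chi(f))\bar\mu$, and use that $\bar\mu$ is closed with the test function $(\bar w-w_h)(1+\chi(f))$. With \eqref{eq:mono} and \eqref{eq:inv}, we get
\begin{align*}
\langle h,m\rangle\le\Lambda(\bar U+h)-\bar\lambda
&\le\langle h,\bar m+\nu\rangle-\int(\bar w-w_h)\,\chi'(f)\,Df\cdot v\,d\bar\mu\\
&\le\langle h,\bar m+\nu\rangle+C\eps/\rho .
\end{align*}
Inserting the definition of $h$ and using {\bf (G1)}, we deduce
\begin{align*}
-\langle g,\nu\rangle&\le-\langle g,m-\bar m\rangle+(m-\bar m,\nu)_{-s}-\|m-\bar m\|_{-s}^2+C\eps/\rho\\
&\le C_{\bar y}\|g\|_\sigma^2+\tfrac14\|\nu\|_{-s}^2+C\eps/\rho .
\end{align*}
The supremum over $g$ yields
\[
\frac{\|\nu\|_{-\sigma}^2}{4C_{\bar y}}\le\frac14\|\nu\|_{-s}^2+\frac{C\eps}\rho .
\]
Since $P_n\nu=0$, the choice of $n$ gives $\|\nu\|_{-s}^2\le\|\nu\|_{-\sigma}^2/(2C_{\bar y})$. Hence $\|\nu\|_{-\sigma}^2\le C\rho^{19k-1}$, which contradicts \eqref{eq:lower} for small $\rho$.

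\emph{Step 2: halving the defect.} Let $E$ be the union of the intervals $I_\varphi$ over all heavy $\varphi$. A maximal $\rho$-separated family of these intervals has at most $n$ members, so $|E|\le C\rho$. Apply the truncation \eqref{eq:trunc} with $w_0=\bar w$ and $w_1=w$. As $\varphi_\kappa=1$ on $\{f\notin E\}$, we obtain
\[
\|\widetilde w-w\|_\infty\le C\rho,\qquad H_{\bar U}(x,D\widetilde w)\le\eps\varphi_\kappa\quad\text{a.e.}
\]
For small $\rho$, Lemma \ref{lem:strict} gives $H_{\bar U}(x,Dz_\kappa)\le\rho^{3k}(\frac12-\varphi_\kappa)$. Normalize $z_\kappa(0)=\widetilde w(0)$, and let $t=\eps\rho^{-3k}\le\rho$. By the convexity of $H$, the function $(1-t)\widetilde w+tz_\kappa$ is an $\eps/2$-subsolution. It is within $C\rho$ of $w$.
\end{proof}

\begin{proposition}\label{prop:KAM}
Let $U\in C^2(\T^d)$, with $\eta=\|U-\bar U\|_\infty$ small. Let $\mu$ be a Mather measure of $L+U$, with projection $m$. Then
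\[
\dH\big(\Sol(U),\Sol(\bar U)\big)+d_1(\mu,\bar\mu)\le C\big(\eta^{1/(19k)}+d_1(m,\bar m)\big).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:mono}, $|H_U-H_{\bar U}|\le2\eta$, and $\cE\le2\eta$ on $M(U)$.

\emph{Step 1: the measures.} The vector field $b(x)=D_pH(x,D\bar w(x))$ is Lipschitz, and $\bar\mu$ is carried by its graph. The measure $\mu$ is closed, and its support is bounded uniformly in $U$. So the strict convexity of $L$ gives
\[
2\eta\ge\cE(m)\ge\int\big(L+H(x,D\bar w)-D\bar w\cdot v\big)\,d\mu\ge C^{-1}\int|v-b(x)|^2\,d\mu .
\]
Hence $d_1(\mu,\bar\mu)\le C(\sqrt\eta+d_1(m,\bar m))$. For the rest of the proof we may assume $\eta>0$. Let $\rho$ be the smallest dyadic scale with $\rho^{19k}\ge2\eta$.

\emph{Step 2: $\|S_U-S_{\bar U}\|_\infty\le C\rho$.} By Lemma \ref{lem:sub}, each critical subsolution for $U$ is within $C\rho$ of one for $\bar U$. We prove the converse. Let $w$ be a critical subsolution for $\bar U$. Take $z_0$ from Lemma \ref{lem:strict}, with $z_0(0)=w(0)$, and set
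\[
w_1=(1-t)w+tz_0,\qquad t=2\eta\rho^{-3k}\le\rho .
\]
Then $w_1$ is critical for $\bar U$, and $H_U(x,Dw_1)\le0$ a.e. on $\{\varphi_0=1\}$. Let $w_0$ be any critical subsolution for $U$. It is within $C\rho$ of one for $\bar U$, so $f=w_1-w_0$ has oscillation at most $C\rho$ on each static class of $\bar U$. There are finitely many classes and they cover $\spt\bar m$. By \eqref{eq:near}, $f(\{\varphi_0<1\})$ is therefore contained in a finite union $E$ of compact intervals with $|E|\le C\rho$. The truncation \eqref{eq:trunc} is then a critical subsolution for $U$ within $C\rho$ of $w$. The claim follows from the definition of the Ma\~n\'e potential.

\emph{Step 3: the solutions.} Let $\bar u\in\Sol(\bar U)$, and let $\cA_1,\dots,\cA_q$ be the static classes of $\bar U$. We have $\bar m(\cA_i)\dist(\cA_i,\spt m)\le d_1(m,\bar m)$. So there are points $a_i\in\cA_i$ and $a_i'\in\spt m\subset\cA_U$ at distance at most $Cd_1(m,\bar m)$. By Theorem \ref{thm:KAM}($iv$),
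\[
\bar u=\min_i\{\bar u(a_i)+S_{\bar U}(a_i,\cdot)\},
\]
and $\min_i\{\bar u(a_i)+S_U(a_i',\cdot)\}$ is a viscosity solution for $U$. By Step 2, the two functions differ by at most $C(\rho+d_1(m,\bar m))$.

Conversely, let $u\in\Sol(U)$. Each static class of $U$ carries some $m'\in M(U)$, and \eqref{eq:strict} gives $\langle\varphi_0,m'\rangle\le2\eta\rho^{-3k}<1$. By \eqref{eq:near}, the class contains a point $a$ within $C\rho$ of some $a'\in\spt\bar m$. Choose one such pair for each class. Then $u=\inf_a\{u(a)+S_U(a,\cdot)\}$ is within $C\rho$ of $\inf_a\{u(a)+S_{\bar U}(a',\cdot)\}$, which is a viscosity solution for $\bar U$. In both cases, subtracting the value at $0$ at most doubles the distance.
\end{proof}

\section{Limit of Nash equilibria}\label{sec:limit}

We first show that, at a regular potential, the whole set of solutions is stable under perturbation of the data.

\begin{proposition}\label{prop:stable}
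Let $W$ be regular. Then the number of equilibrium measures for $(W,F)$ is finite and odd. Moreover, there is $C$ with the following property. If $\widetilde W\in C^2(\T^d)$, $\widetilde F:\PP\to X_s$ is continuous, and
\[
\delta=\|\widetilde W-W\|_\infty^{1/2}+\sup_{\PP}\|\widetilde F-F\|_s
\]
is small enough, then $\dH\big(\cS(\widetilde W,\widetilde F),\cS(W,F)\big)\le C\delta^{1/(19k)}$.
\end{proposition}

\begin{proof}
Define maps of $X_s$ into itself by
\[
\Theta(h)=(F-J)\big(R(W+h)\big),\qquad \widetilde\Theta(h)=(\widetilde F-J)\big(R(\widetilde W+h)\big).
\]
They are continuous, with relatively compact range. By \eqref{eq:opt}, $h\mapsto R(\widetilde W+h)$ is a bijection from the fixed points of $\widetilde\Theta$ onto the equilibrium measures for $(\widetilde W,\widetilde F)$. In particular, such measures always exist, by Schauder's theorem. By \eqref{eq:Rlip}, $\sup\|\widetilde\Theta-\Theta\|_s\le C\delta$.

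We have $h-\Theta(h)=\Phi(W+h)-W$. At each zero $\bar h$, this map has the invertible derivative $I+G'(W+\bar h)$. So $\|h-\Theta(h)\|_s\ge c\|h-\bar h\|_s$ near $\bar h$, for some $c>0$. The set $\mathcal Z$ of zeros is thus discrete and compact, hence finite. Since $\Theta$ has relatively compact range, $\|h-\Theta(h)\|_s$ is bounded below outside any neighborhood of $\mathcal Z$, and it differs from $\|h\|_s$ by a bounded amount. Therefore
\begin{equation}\label{eq:error}
\dist_{X_s}(h,\mathcal Z)\le C\|h-\Theta(h)\|_s\qquad(h\in X_s).
\end{equation}

We now use the Leray--Schauder degree \cite[\S8]{Dei}. On a small sphere around $\bar h\in\mathcal Z$, the linear homotopy between $I-\Theta$ and its linearization does not vanish. The linearization is an invertible compact perturbation of the identity, so the degree on the small ball is $\pm1$. The degree on a large ball is $1$. Hence $\mathcal Z$ has odd cardinality. For small $\delta$, homotopy invariance gives a fixed point of $\widetilde\Theta$ in each small ball. By \eqref{eq:error}, every fixed point of $\widetilde\Theta$ is within $C\delta$ of $\mathcal Z$. Thus the two sets of fixed points are at Hausdorff distance at most $C\delta$.

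Let $h$ and $\bar h$ be fixed points of $\widetilde\Theta$ and $\Theta$ with $\|h-\bar h\|_s\le C\delta$. Let $m$ and $\bar m$ be the corresponding measures, and put $U=\widetilde W+\widetilde F(m)$ and $\bar U=W+F(\bar m)$. By \eqref{eq:Rlip} and \eqref{eq:mono},
\[
\|m-\bar m\|_{-s}+\|U-\bar U\|_\infty+|\Lambda(U)-\Lambda(\bar U)|\le C\delta .
\]
Mollifying Lipschitz test functions at scale $t\le1$ gives $d_1(m,\bar m)\le C(t+t^{1-k}\delta)$, so $d_1(m,\bar m)\le C\delta^{1/k}$. We conclude by Proposition \ref{prop:KAM}, applied at the good point $W+\bar h$.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $L$ be a Tonelli Lagrangian, let $r\ge2$ and $k\ge r+3d$ be integers, and assume {\bf (F1)}. For every regular potential $W$, hence for almost every $W\in C^r(\T^d)$, there is a constant $C$ such that the following hold.
\begin{itemize}
\item[($i$)] System \eqref{eq:MFG} has a finite, odd number of equilibrium measures $\bar m_1,\dots,\bar m_q$. We denote their ergodic constants by $\bar\lambda_1,\dots,\bar\lambda_q$.
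\item[($ii$)] For all $N\ge2$,
\[
\dH(\cS_N,\cS)\le CN^{-1/(38k)} .
\]
In particular, every $(\bar\lambda,\bar u,\bar\mu)\in\cS$ is the limit of a full sequence $(\lambda^N,u^N,\mu^N)\in\cS_N$ of exact symmetric Nash equilibria.
\item[($iii$)] For all $N\ge2$, all $\eps\in[0,1]$ and every $\eps$-Nash equilibrium, symmetric or not, there is $l$ such that
\[
\Big\|\frac1N\sum_{i=1}^Nm^i-\bar m_l\Big\|_{H^{-k}}+\max_i|\mathcal J^i-\bar\lambda_l|\le C\Big(\eps+\frac1N\Big)^{1/2}.
\]
\item[($iv$)] Assume also {\bf (F2)}. For each $l$ there are $\lambda_l'\in\R$ and $m_l'\in H^{-k}$ such that, whenever $(\lambda^N,u^N,\mu^N)\in\cS_N$ and $m^N=\pi\sharp\mu^N\to\bar m_l$,
\[
N(\lambda^N-\bar\lambda_l)\to\lambda_l',\qquad N(m^N-\bar m_l)\to m_l'\quad\text{in }H^{-k}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Almost every potential is regular by Theorem \ref{thm:sard}. Statement ($i$) is part of Proposition \ref{prop:stable}. For large $N$, ($ii$) follows from the same proposition with $\widetilde W=W$ and $\widetilde F=F_N$, because $\delta\le CN^{-1/2}$ by Lemma \ref{lem:LLN}. The sets $\cS_N$ and $\cS$ are nonempty and bounded, so we cover the remaining $N$ by enlarging $C$.

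We prove ($iii$). Put $m=\frac1N\sum_im^i$, $U=W+V^1$ and $\eta=\eps+1/N$. By Lemma \ref{lem:LLN}, $A(m^i)+\langle U,m^i\rangle\le\Lambda(U)+C\eta$ for every $i$. By convexity, the same holds for $m$. Let $h=V^1-Jm$ and $m^*=R(W+h)$. By \eqref{eq:opt}, $m^*\in M(U+J(m^*-m))$. Comparing $m^*$ with $m$ in this minimization problem gives
\[
\|m^*-m\|_{-s}^2\le A(m)+\langle U,m\rangle-A(m^*)-\langle U,m^*\rangle\le C\eta .
\]
Using Lemma \ref{lem:LLN} again, we find
\[
\|h-\Theta(h)\|_s\le\|V^1-F(m)\|_s+(1+\ell)\|m^*-m\|_{-s}\le C\sqrt\eta .
\]
By \eqref{eq:error} and \eqref{eq:Rlip}, $m^*$ is within $C\sqrt\eta$ of some $\bar m_l$ in $X_{-s}$, and then so is $m$. Finally,
\[
|\mathcal J^i-\bar\lambda_l|\le\eps+\|V^i-F(\bar m_l)\|_\infty\le C\sqrt\eta .
\]

We prove ($iv$). Let $y^N=W+F_N(m^N)-Jm^N$ and $\bar y=W+F(\bar m_l)-J\bar m_l$. Then $m^N=R(y^N)$ and $\|y^N-\bar y\|_s\to0$. By Lemma \ref{lem:LLN},
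\[
N\big(\Phi(y^N)-\Phi(\bar y)\big)=N\big(F_N(m^N)-F(m^N)\big)\to\Gamma(\bar m_l)\quad\text{in }X_s .
\]
Since $I+G'(\bar y)$ is invertible, {\bf (G2)} gives
\[
N(y^N-\bar y)\to\zeta:=(I+G'(\bar y))^{-1}\Gamma(\bar m_l),\qquad N(m^N-\bar m_l)\to m_l':=R'(\bar y)\zeta .
\]
We apply \eqref{eq:mono} to the potentials $y^N+Jm^N$ and $\bar y+J\bar m_l$, and obtain $N(\lambda^N-\bar\lambda_l)\to\lambda_l':=\langle\zeta+Jm_l',\bar m_l\rangle$.
\end{proof}

The qualitative part of ($ii$) also holds generically in the sense of Baire.

\begin{corollary}
Under {\bf (F1)}, $\dH(\cS_N,\cS)\to0$ for all $W$ in a residual subset of $C^r(\T^d)$. If {\bf (F1)} holds for every $k$, the same is true in $C^\infty(\T^d)$.
\end{corollary}

\begin{proof}
Equip $C^2(\T^d)$ with the uniform norm. Let $O_n$ be the interior of the set of $W$ for which $\limsup_N\dH(\cS(W,F_N),\cS(W,F))<1/n$. By Proposition \ref{prop:stable} and the triangle inequality, $O_n$ contains every regular potential. So $O_n\cap C^r$ is open and dense in $C^r$. If this holds for all $r$, mollification shows that $O_n\cap C^\infty$ is open and dense in $C^\infty$. It remains to intersect over $n$.
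\end{proof}

\begin{corollary}
Let $W$ be regular, and assume that $\langle F(m)-F(m'),m-m'\rangle\ge0$ for all $m,m'\in\PP$. Then the equilibrium measure is unique. Under {\bf (F2)}, the expansions in Theorem \ref{thm:main}($iv$) hold for every sequence of symmetric Nash equilibria.
\end{corollary}

\begin{proof}
We claim that $m$ is an equilibrium measure if and only if
\[
A(m)-A(m')+\langle W+F(m'),m-m'\rangle\le0\qquad\text{for all }m'\in\PP .
\]
Necessity follows from monotonicity. For sufficiency, replace $m'$ by $m+t(m'-m)$, use the convexity of $A$, divide by $t$ and let $t\to0$. This condition is convex in $m$, so the finite set of equilibrium measures is a single point. The last assertion follows from Theorem \ref{thm:main}($iii$) and ($iv$).
\end{proof}

\section{Future directions}\label{sec:future}

The exponent $1/(38k)$ has not been optimized, and we do not know the true rate for the value functions. We also do not know whether, under {\bf (F2)}, non-symmetric Nash equilibria approach the equilibrium measures at the rate $1/N$.

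Our results concern mixed strategies and smoothing couplings only. Smoothing is what makes the product $c_1$ in Lemma \ref{lem:null} finite, so local couplings would require a different argument. Pure and closed-loop strategies, which let a player correlate her motion with that of the others, are not covered either.

\appendix
\section{Two examples}

We take $L=|v|^2/2$. Then $\Lambda(U)=\min U$, and $M(U)$ consists of the probability measures carried by the minimum points of $U$. On $\T^1$, let $W_*(x)=\sin^2(2\pi x)$, $I_0=[-\frac18,\frac18]$ and $I_1=[\frac38,\frac58]$. Outside $I_0\cup I_1$ we have $W_*\ge\frac12$. Let $\chi:\T^1\to[0,1]$ be smooth, with $\chi=0$ on $I_0$ and $\chi=1$ on $I_1$. Both couplings below satisfy {\bf (F1)} and {\bf (F2)} for every $k$.

\subsection{The rate $1/N$ is optimal}\label{ex:rate}

Let $d=1$, let $\|W-W_*\|_\infty<1/100$, and set
\[
F(x,m)=\theta+\tfrac18\chi(x)\big(\theta^2-\tfrac14\big),\qquad\theta=\langle\chi,m\rangle .
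\]
Put $c=\min_{I_0}W-\min_{I_1}W$, so that $|c|<1/50$. Both $F(m)$ and $F_N(m)$ have the form $\theta+t\chi$ with $|t|\le1/8$. So every equilibrium measure is carried by $I_0\cup I_1$. If $t>c$, then $\theta=0$ and $t=-1/32$, a contradiction. If $t<c$, then $\theta=1$ and $t=3/32$, again a contradiction. Hence $t=c$ and $\lambda=\min_{I_0}W+\theta$. For the MFG system and the $N$-player game, the equation $t=c$ reads
\[
\bar\theta^{\,2}=\tfrac14+8c=\theta_N^2+\frac{\theta_N(1-\theta_N)}{N-1}.
\]
Therefore, for any choice of solutions and symmetric equilibria,
\[
N(\lambda^N-\bar\lambda)=N\langle\chi,m^N-\bar m\rangle\to-\frac{1-\bar\theta}2\ne0 .
\]
This holds on an open set of potentials, so the order $1/N$ in Theorem \ref{thm:main}($iv$) cannot be improved.

\subsection{An exceptional potential}

For $g\in C([0,1])$, let $b_n(g)=2^{-n}\sum_{i=0}^n\binom nig(i/n)$. We first construct a smooth $g$, with $|g|\le1$, such that $b_n(g)$ takes each sign infinitely often. For $l\ge1$, let $g_l\ge0$ be smooth and positive exactly on $(\frac12+2^{-l-1},\frac12+2^{-l})$. By Stirling's formula, $b_n(g_j)/b_n(g_l)\to0$ as $n\to\infty$ when $j<l$. We set $g=\sum_l(-1)^l\eps_lg_l$, with $\eps_l>0$ chosen inductively. Given $\eps_1,\dots,\eps_l$, choose $n_l>n_{l-1}$ so that $b_{n_l}$ of the $l$-th partial sum has sign $(-1)^l$. Then take the later coefficients so small that this sign is preserved, the series converges in $C^\infty$, and $|g|\le1$.

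Now let $d=2$, $W(x)=W_*(x_1)+W_*(x_2)$ and
\[
F(x,m)=\tfrac18\chi(x_1)\big(\theta-\tfrac12\big)+\tfrac18\chi(x_2)\,g(\theta),\qquad\theta=\int\chi(x_1)\,m(dx).
\]
The distribution $m^N$ of any symmetric Nash equilibrium is carried by $\{0,\frac12\}^2$. Arguing as above in the variable $x_1$, we find $\theta=\frac12$. The coefficient of $\chi(x_2)$ in $F_N(m^N)$ is then $b_{N-1}(g)/8$. So $m^N$ is carried by $\{x_2=0\}$ when $b_{N-1}(g)>0$, and by $\{x_2=\frac12\}$ when $b_{N-1}(g)<0$.

Thus no full sequence of symmetric Nash equilibria converges. For arbitrary potentials, the convergence theorem of \cite{Men} can only hold along subsequences, and Theorem \ref{thm:main}($ii$) fails.

\end{document}
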